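# Travelling Triples: A Constant-Factor Static Formula for Dynamic Gromov–Wasserstein Transport in the Plane, and Its Failure in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic fusion of optimal transport and Gromov–Wasserstein transport charges a flow for its kinetic energy and, with weight $\lambda$, for changing pairwise distances. Ying, Zeng, Zhou and Zhang (2026) attach to this Lagrangian a static cost built from travelling pairs, and show that it dominates a two-particle Benamou–Brenier (BB) cost. Both are lower bounds for the least action of a single velocity field. We determine when their $m$-particle versions capture that action within a factor independent of $\lambda$ and of the marginals, assumed to have finite second moments. In the plane, pairs can lose a factor of order $\lambda$, but triples lose only a universal constant. We give an explicit cubic cost and explicit paths that achieve this. In dimension $d\ge3$, $m$ particles lose at least $c_d(\lambda/m)^{(d-2)/(d-1)}$ in the worst case. When costs are compared coupling by coupling, no other static cost of bounded order avoids an unbounded loss. Finally, the worst-case ratio of the static cost to the BB cost is exactly $1+2\lambda$, in every dimension and for every number of particles.

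## 1 Introduction

In classical optimal transport (OT), a static problem determines a dynamic one. One chooses a coupling, moves each particle along its own best path, and obtains a flow whose action equals the static cost (Benamou & Brenier, 2000). Simulation-free flow matching solvers for OT rest on this fact (Tong et al., 2024).

Gromov–Wasserstein transport (GW-OT) charges pairs of particles (Mémoli, 2011). Ying et al. (2026) therefore let two particles travel together. Their framework, TP-DATE, averages the least action of a pair over $\gamma\otimes\gamma$, where $\gamma$ is a coupling, and obtains a static cost $\mathrm{QOT}_S$. Their Theorem 4.1 states that $\mathrm{QOT}_S=\mathrm{QOT}_D\ge\mathrm{QOT}_{BB}$. The middle term optimizes pair paths, and the last is a fluid problem on the two-particle space. The size of the gap is left open.

However, a particle in this construction follows a different path for each partner. The model trained in their experiments is one velocity field, which has to move all pairs at once. Let $F$ be the least action of such a field. Can a static cost capture $F$ if more particles are allowed to travel together?

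We answer this question for their dynamic fusion of OT and GW-OT, with interaction weight $\lambda$ and marginals of finite second moment. Write $S_m$ and $B_m$ for the $m$-particle static and BB costs. We prove the following.

- **Three particles suffice in the plane.** We have $S_3\le F\le CS_3$ with a universal constant $C$. Both are comparable to the fused GW cost plus one explicit cubic term (Theorem 4.2). The marginals need no regularity or nondegeneracy.
- **No fixed number suffices in higher dimensions.** The ratio $F/S_m$ is bounded over all $\lambda$ and all marginals if and only if $d=1$, or $d=2$ and $m\ge3$ (Theorem 4.3). For prescribed couplings, the failure extends to every cost of order $m$, whether or not it comes from a path action (Theorem 4.4).
- **The BB gap has an exact value.** For all $d$ and $m$, we have $\sup S_2/B_m=1+2\lambda$ (Theorem 5.1). This is also the factor lost by ignoring the interaction altogether.

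For $\lambda\ge1$, the worst-case value of $F/S_m$ is as follows.

| | $2\le m\le d$ | $m\ge d+1$ |
|---|---|---|
| $d=1$ | – | $1$ |
| $d=2$ | $\Theta(\lambda)$ | $\Theta(1)$ |
| $d\ge3$ | $\Theta_d(\lambda)$ | at least $c_d(\lambda/m)^{(d-2)/(d-1)}$ |

We do not prove that the exponent in the last entry is optimal.

## 2 Related works

**Static and dynamic structured transport.** Quadratic-form OT (QOT) is due to Wang & Zhang (2025), and fused GW-OT to Vayer et al. (2019). The closest work is Ying et al. (2026), from which we take the Lagrangian and both two-particle costs. Zhang et al. (2024) give a single-field BB formula for the intrinsic metric of inner-product GW. They note that this metric need not equal the static distance, and they treat reflections separately. Meugang Toukam et al. (2026) prove an exact static formula for a different action, the kinetic energy modulo global rigid motions.

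**Higher-order costs.** Xu & Wu (2026) compare laws of sampled distance matrices, a distance-only analogue of $B_m$. Like them, we obtain convergence in $m$ from empirical measures. Hur et al. (2026) study a hierarchy based on reference points. Soubrier et al. (2026) introduce a multilinear GW distance that detects chirality, so the use of tuples to detect orientation is not new. Our question is whether a cost on tuples is uniformly comparable to the action of a flow.

**Finiteness principles and lifting.** Damelin & Fefferman (2014) show that a near-isometry of a finite set extends to a diffeomorphism of small distortion if its restrictions to $2d+2$ points do. Their obstruction is the orientation of simplices, and their construction uses radius-dependent rotations. Both ideas reappear here. Their setting has uniform relative distortion, whereas ours has mean-square additive distortion and arbitrary masses. Our planar proof also needs an estimate for lifts of circle-valued maps. Such estimates are studied in Sobolev spaces by Bourgain et al. (2000). We prove the one we need directly.

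## 3 Preliminaries

**Lagrangian.** Throughout, $\lambda>0$, $m\ge2$, and $\mu_0,\mu_1$ are probability measures on $\mathbb R^d$ with finite second moments. Their couplings form the set $\Pi(\mu_0,\mu_1)$, and $W_2^2=\min_\gamma\int|x_1-x_0|^2d\gamma$. The Lagrangian is

$$\mathcal L(x,y,\dot x,\dot y)=\tfrac12|\dot x|^2+\tfrac12|\dot y|^2+\lambda\Big\langle\dot x-\dot y,\frac{x-y}{|x-y|}\Big\rangle^2,$$

with the last term set to zero when $x=y$. Paths belong to $H^1([0,1];\mathbb R^d)$. Put

$$\mathcal K(x)=\int_0^1|\dot x_t|^2dt,\qquad \mathcal D(x,y)=\int_0^1\Big(\frac d{dt}|x_t-y_t|\Big)^2dt.$$

The action of a pair of paths is $\frac12\mathcal K(x)+\frac12\mathcal K(y)+\lambda\mathcal D(x,y)$.

**Endpoints.** We write $z=(x_0,x_1)$ for the endpoints of one particle. For a function $h$ of $k$ points, set

$$\Delta h(z^1,\dots,z^k)=h(x_1^1,\dots,x_1^k)-h(x_0^1,\dots,x_0^k).$$

With $r(x,y)=|x-y|$, Cauchy–Schwarz gives $\mathcal K\ge|x_1-x_0|^2$ and $\mathcal D\ge(\Delta r)^2$.

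**Paths and velocity fields.** We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). If a narrowly continuous curve of probability measures solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $\iint|v_t|^2d\rho_tdt<\infty$, then $\rho_t$ is the law of $X_t$ for a random path solving $\dot X_t=v_t(X_t)$. Conversely, a random path with $\mathbb E\mathcal K(X)<\infty$ gives such a solution, with

$$v_t(x)=\mathbb E[\dot X_t\mid X_t=x].\tag{1}$$

This field minimizes the flow matching loss $\mathbb E\int_0^1|v_t(X_t)-\dot X_t|^2dt$.

## 4 Travelling tuples

This section defines the costs and states the results on the static form. Appendix A contains the proofs.

### 4.1 Static and dynamic forms

**Path action.** The action of $m$ paths is the average of their pair actions. Its least value for given endpoints is

$$\mathcal A_m(z^1,\dots,z^m)=\inf\Big\{\frac1m\sum_i\mathcal K(x^i)+\lambda\binom m2^{-1}\sum_{i<j}\mathcal D(x^i,x^j)\ :\ (x^i_0,x^i_1)=z^i\Big\}.$$

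Motions with actions $E_1$ and $E_2$ can be concatenated, after rescaling time, with action $(\sqrt{E_1}+\sqrt{E_2})^2$. Attaching straight segments therefore shows that $\mathcal A_m$ is continuous. It also gives a measurable choice of nearly optimal paths, starting from a countable dense set of endpoints.

**Static form and BB-form.** Define

$$S_m(\gamma)=\int\mathcal A_m\,d\gamma^{\otimes m},\qquad B_m(\mu_0,\mu_1)=\inf_{q\in\Pi(\mu_0^{\otimes m},\mu_1^{\otimes m})}\int\mathcal A_m\,dq.$$

**Single-field form.** For a random path $X$ with an independent copy $X'$, define

$$F(\gamma)=\inf\big\{\mathbb E\mathcal K(X)+\lambda\mathbb E\mathcal D(X,X')\ :\ (X_0,X_1)\sim\gamma\big\}.$$

Let $S_m(\mu_0,\mu_1)$ and $F(\mu_0,\mu_1)$ be the infima over $\gamma\in\Pi(\mu_0,\mu_1)$. Then

$$F(\mu_0,\mu_1)=\inf_{\rho,v}\int_0^1\!\!\iint\mathcal L\big(x,y,v_t(x),v_t(y)\big)\,d\rho_t(x)\,d\rho_t(y)\,dt,\tag{2}$$

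where $(\rho,v)$ solves the continuity equation from $\mu_0$ to $\mu_1$. Superposition gives "$\le$". Formula (1), independence and Jensen's inequality give "$\ge$", because $\mathcal L$ is convex in the velocities.

The same argument on $\mathbb R^{2d}$ identifies $B_2$ with $\mathrm{QOT}_{BB}$. By definition, $S_2=\mathrm{QOT}_S$.

**Proposition 4.1.** *For every coupling $\gamma$,*

$$S_m(\gamma)\le S_{m+1}(\gamma)\le F(\gamma)\le(1+2\lambda)\int|x_1-x_0|^2d\gamma,$$

*and $S_2(\gamma)=F(\gamma)$ if $d=1$. For all marginals,*

$$W_2^2\le B_m\le S_m\le F\le(1+2\lambda)W_2^2,$$

*and both $B_m$ and $S_m$ increase to $F$ as $m\to\infty$.*

Thus the two costs of Ying et al. begin two hierarchies with the same limit.

### 4.2 Triples in the plane

For a triangle $(x,y,w)$ in $\mathbb R^2$ with side lengths $r_1,r_2,r_3$, define its **signed excess** by

$$\varepsilon(x,y,w)=\operatorname{sgn}\det(y-x,w-x)\cdot\big(r_1+r_2+r_3-2\max_i r_i\big).$$

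Its absolute value is the slack in the triangle inequality, and vanishes exactly on collinear triples. Define the cubic cost

$$T(\gamma)=\int|x_1-x_0|^2d\gamma+\lambda\int(\Delta r)^2d\gamma^{\otimes2}+\lambda\int(\Delta\varepsilon)^2d\gamma^{\otimes3}.$$

The first two terms form the fused GW cost. The third charges for the flattening that a triangle must undergo to change orientation.

**Theorem 4.2.** *There is a universal constant $C$ such that, for $d=2$, every $\lambda>0$ and every coupling $\gamma$ with finite second moments,*

$$\tfrac1{10}T(\gamma)\le S_3(\gamma)\le F(\gamma)\le C\,T(\gamma).$$

*The same inequalities hold for the infima over $\Pi(\mu_0,\mu_1)$.*

**Conditional paths.** The upper bound comes from the following motion. Identify $\mathbb R^2$ with $\mathbb C$ and fix an anchor $o=(o_0,o_1)$. For each $z$, write $x_j-o_j=a_je^{\mathrm i\alpha_j}$ for $j=0,1$, with $\alpha_j=0$ if $a_j=0$. Set

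$$a=\min(a_0,a_1),\qquad u=\alpha_1-\alpha_0\in\mathbb T:=\mathbb R/2\pi\mathbb Z.$$

Choose a real representative $\theta(z)$ of $u(z)$, and let

$$X_t(z)=(1-t)o_0+to_1+\xi_t(z).\tag{3}$$

The offset $\xi_t$ makes three moves, each at constant speed during a third of the time:

1. It moves radially from $a_0e^{\mathrm i\alpha_0}$ to $ae^{\mathrm i\alpha_0}$.
2. It rotates through the angle $\theta(z)$.
3. It moves radially to $a_1e^{\mathrm i\alpha_1}$.

The difficulty is that two particles must rarely go around the anchor in opposite directions, at any scale of $a$. Lemma A.3 constructs a choice of $\theta$ that ensures this. Flow matching on the paths (3) then targets a field whose action (2) is at most $CT(\gamma)$.

**Modality separation.** The theorem holds for each coupling. It therefore remains true after adding coordinates that carry only kinetic energy, since they can move linearly. This covers the Lagrangian used in the experiments of Ying et al., with planar positions and gene expression.

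### 4.3 Lower bounds

Let $\Gamma_{d,m}(\lambda)=\sup_{\mu_0\ne\mu_1}F(\mu_0,\mu_1)/S_m(\mu_0,\mu_1)$. Proposition 4.1 gives $\Gamma_{d,m}(\lambda)\le1+2\lambda$. Below, $c_d$ and $C_d$ are positive constants depending only on $d$.

**Theorem 4.3.** *Let $d\ge2$ and $\lambda\ge1$. If $m\le d$, then $\Gamma_{d,m}(\lambda)\ge c_d\lambda$. For every $m$,*

$$\Gamma_{d,m}(\lambda)\ge c_d(\lambda/m)^{(d-2)/(d-1)}.$$

*The examples have $d+1$ atoms. Together with the preceding results, this shows that $\sup_\lambda\Gamma_{d,m}(\lambda)<\infty$ if and only if $d=1$, or $d=2$ and $m\ge3$.*

For $d\ge3$, a uniform constant factor thus requires at least order $\lambda$ particles. The example is a reflected simplex with one heavy vertex and $d$ vertices of mass $p$. Every flow pays order $\lambda p^2$ to flatten it. A tuple notices the reflection only if it contains all the light vertices, which has probability of order $p^d$ for fixed $m>d$. The two powers agree only when $d=2$.

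One might hope to repair the cost by changing its kernel. The next theorem rules this out for prescribed couplings.

**Theorem 4.4.** *Let $d\ge2$ and $\lambda\ge1$. Let $G(\gamma)=\int\mathcal C\,d\gamma^{\otimes m}$, where $\mathcal C:(\mathbb R^{2d})^m\to\mathbb R$ is any function, possibly depending on $\lambda$. Suppose that $K\ge1$ and that*

$$G(\gamma)\le F(\gamma)\le K\,G(\gamma)$$

*for all finitely supported $\gamma$. Then $K\ge c_d\lambda$ if $m\le d$, and $K\ge c_d(\lambda/m^2)^{(d-2)/(d-1)}$ for every $m$.*

In particular, every QOT kernel loses order $\lambda$ in this sense, so the cubic order in Theorem 4.2 is the least possible.

For $m>d$, the marginals in these examples depend on $\lambda$. This reflects the following positive result.

**Proposition 4.5.** *Suppose that the support of $\mu_0$ is compact and lies in no affine hyperplane. Then $F(\gamma)\le C(\mu_0)S_{d+1}(\gamma)$ for every $\lambda$ and every coupling $\gamma$ with first marginal $\mu_0$.*

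## 5 The BB-form

The BB-form allows the motions of the $m$ particles to be correlated. In the worst case this removes the whole interaction cost.

**Theorem 5.1.** *For every $d\ge1$, $m\ge2$ and $\lambda>0$,*

$$\sup_{\mu_0\ne\mu_1}\frac{S_2}{B_m}=\sup_{\mu_0\ne\mu_1}\frac{S_m}{B_m}=\sup_{\mu_0\ne\mu_1}\frac F{B_m}=1+2\lambda.$$

*In particular, $\mathrm{QOT}_{BB}\le\mathrm{QOT}_S\le(1+2\lambda)\mathrm{QOT}_{BB}$, and the constant is optimal.*

The example moves a wide centered distribution on the even integers to one on the odd integers. Independent particles must often move in opposite directions. In the BB-form, all $m$ particles can almost always take the same step.

## 6 Conclusion and discussion

We have determined when finitely many travelling particles control the action of a single flow, uniformly in the marginals and the interaction weight. For the static form, pairs suffice on the line, triples are necessary and sufficient in the plane, and no fixed number suffices in higher dimensions. For the BB-form, no fixed number improves the worst-case factor of plain OT.

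Several questions remain. For $d\ge3$ and $m>d$, our only uniform upper bound on $\Gamma_{d,m}$ is $1+2\lambda$. It is natural to ask whether $\Gamma_{3,4}(\lambda)=\lambda^{1/2+o(1)}$. The constant in Theorem 4.2 is large and has not been optimized. We give no algorithm for minimizing $T$ over couplings, and we have not tested the paths (3) on data.

## A Proofs

### A.1 Proof of Proposition 4.1

The action of $m+1$ paths is the average of the actions of their $m$-element subfamilies. Hence $S_m(\gamma)$ and $B_m$ are nondecreasing in $m$. Taking independent copies of a random path gives $S_m(\gamma)\le F(\gamma)$. Taking $q=\gamma^{\otimes m}$ gives $B_m\le S_m$, and dropping the interaction gives $W_2^2\le B_m$.

For straight paths with displacements $D$ and $D'$, we have $\mathcal D\le|D-D'|^2$. For independent copies, $\mathbb E|D-D'|^2\le2\mathbb E|D|^2$. This proves the upper bounds on $F$. If $d=1$, then $\mathcal D(x,y)=\int(\dot x-\dot y)^2dt$. Straight paths then minimize all pair actions at once, so $F(\gamma)=S_2(\gamma)$.

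It remains to prove convergence. By gluing and concatenating random paths, $\sqrt{F(\cdot,\cdot)}$ satisfies the triangle inequality. Given $z^1,\dots,z^m$, let $\hat\mu_0,\hat\mu_1$ be the empirical measures of their initial and final points. Choosing one of $m$ paths uniformly shows that $F(\hat\mu_0,\hat\mu_1)\le\mathcal A_m$. Therefore

$$\sqrt{F(\mu_0,\mu_1)}\le\sqrt{\mathcal A_m}+\sqrt{1+2\lambda}\,\big(W_2(\mu_0,\hat\mu_0)+W_2(\mu_1,\hat\mu_1)\big).$$

Take the $L^2(q)$ norm for $q\in\Pi(\mu_0^{\otimes m},\mu_1^{\otimes m})$. Each $\hat\mu_j$ comes from $m$ independent samples of $\mu_j$, so $\mathbb EW_2^2(\mu_j,\hat\mu_j)$ does not depend on $q$ and tends to zero. Hence $B_m\to F$, and then $S_m\to F$. ∎

### A.2 Proof of Theorem 4.2

In this subsection $C$ denotes universal constants. For $v\in\mathbb T$, let $|v|\in[0,\pi]$ be its distance to zero. We write $\operatorname{osc}_I$ and $\operatorname{Lip}_I$ for the oscillation and the Lipschitz constant on an interval $I$. Since

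$$|\varepsilon|=\min(r_1+r_2-r_3,\ r_1+r_3-r_2,\ r_2+r_3-r_1),$$

the function $|\varepsilon|$ is $1$-Lipschitz in the side lengths for the $\ell^1$ norm.

**The lower bound.** Along any three paths with mutual distances $r_{ij}(t)$,

$$|\Delta\varepsilon|\le\sum_{i<j}\int_0^1|\dot r_{ij}|\,dt.$$

If the endpoint values of $\varepsilon$ do not have opposite signs, this is the Lipschitz property. Otherwise the triple is collinear at some time, and we apply that property before and after this time.

Thus $(\Delta\varepsilon)^2\le3\sum_{i<j}\mathcal D(x^i,x^j)$, and the last term of $T$ is at most $9S_3(\gamma)$. The first two terms sum to at most $S_3(\gamma)$. Hence $T(\gamma)\le10S_3(\gamma)$.

The upper bound needs three lemmas.

**Lemma A.1.** *Let $a,a'>0$, $b=\min(a,a')$ and $\ell(\phi)=|ae^{\mathrm i\phi}-a'|$. Then $\ell$ is $b$-Lipschitz. For every closed interval $I$ with $|I|\le\pi$,*

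$$b|I|^2\le2\pi^2\operatorname{osc}_I\ell,\qquad |I|\operatorname{Lip}_I\ell\le8\operatorname{osc}_I\ell.$$

*Proof.* The first claim follows because also $\ell(\phi)=|a-a'e^{-\mathrm i\phi}|$.

Write $I=[\psi-h,\psi+h]$ with $0<h\le\pi/2$. Comparing the center with the better endpoint gives

$$\operatorname{osc}_I\cos\ge|\sin\psi|\sin h+|\cos\psi|(1-\cos h)\ge\frac{2h}\pi|\sin\psi|+\frac{4h^2}{\pi^2}|\cos\psi|.$$

Since $|\sin\psi|+|\cos\psi|\ge1$ and $\max_I|\sin|\le|\sin\psi|+h|\cos\psi|$, we obtain

$$\operatorname{osc}_I\cos\ge\frac{|I|^2}{\pi^2},\qquad \operatorname{osc}_I\cos\ge\frac{|I|}5\max_I|\sin|.\tag{4}$$

Now $\ell^2=a^2+a'^2-2aa'\cos\phi$ and $\ell\le a+a'$. Hence

$$\operatorname{osc}_I\ell\ge\frac{aa'}{a+a'}\operatorname{osc}_I\cos\ge\frac{b|I|^2}{2\pi^2}.$$

For the second inequality, suppose first that $\max_I\ell\le2\min_I\ell$. Since $\ell'=aa'\sin\phi/\ell$, (4) gives

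$$|I|\operatorname{Lip}_I\ell\le\frac{5\operatorname{osc}_I\ell^2}{2\min_I\ell}\le\frac{15}2\operatorname{osc}_I\ell.$$

Otherwise $\operatorname{osc}_I\ell\ge\frac12\max_I\ell$. Some point of $I$ is at distance at least $|I|/2$ from $2\pi\mathbb Z$, and $\ell(\phi)\ge2b|\sin(\phi/2)|$. So $\max_I\ell\ge b|I|/\pi$, and $|I|\operatorname{Lip}_I\ell\le b|I|\le2\pi\operatorname{osc}_I\ell$. ∎

For an anchor $o$ and particles $z,z'$, put

$$\delta(o,z,z')=|\Delta r(o,z)|+|\Delta r(o,z')|+|\Delta r(z,z')|+|\Delta\varepsilon(o,z,z')|.$$

Below, primes mark the quantities of Section 4.2 that belong to $z'$.

**Lemma A.2.** *Let $b=\min(a,a')$ and $\delta=\delta(o,z,z')$. For any real representatives $\theta,\theta'$ of $u,u'$, the paths (3) satisfy*

$$b\,|u-u'|^2\le60\,\delta,\qquad \mathcal D\big(X(z),X(z')\big)\le C\delta^2+3b^2|\theta-\theta'|^4.$$

*Proof.* Let $h_j=(a_j-a)+(a'_j-a')$, so that $h_0+h_1=|\Delta r(o,z)|+|\Delta r(o,z')|$. The two radial moves contribute at most $3h_0^2+3h_1^2\le3\delta^2$ to $\mathcal D$. If $b=0$, the distance is constant during the rotation and both claims follow. Assume $b>0$.

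Let $\ell$ be as in Lemma A.1, and let $\phi_j=\alpha_j-\alpha_j'$. Then $\ell(\phi_j)$ differs from $|x_j-x_j'|$ by at most $h_j$. Therefore

$$|\ell(\phi_1)-\ell(\phi_0)|\le\delta.\tag{5}$$

We claim that some path in $\mathbb T$ joins $\phi_0$ to $\phi_1$ while $\ell$ oscillates by at most $3\delta$. The function $\ell$ is even and increases on $[0,\pi]$. If $\sin\phi_0\sin\phi_1\ge0$, both angles lie in a closed half-circle on which $\ell$ is monotone, and (5) proves the claim.

Otherwise the triangles $(o_j,x_j,x_j')$, $j=0,1$, have opposite orientations. Thus $|\varepsilon(o_0,x_0,x_0')|\le|\Delta\varepsilon|$. The side lengths $a,a',\ell(\phi_0)$ differ from those of the initial triangle by at most $2h_0$ in total. The excess of these side lengths is therefore

$$\min\{\ell(\phi_0)-\ell(0),\ \ell(\pi)-\ell(\phi_0)\}\le|\Delta\varepsilon|+2h_0\le2\delta.$$

Move from $\phi_0$ to $-\phi_0$ through whichever of $0$ and $\pi$ attains this minimum. Then move to $\phi_1$ within that half-circle. With (5), this proves the claim.

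Lift this path to $\mathbb R$, starting at $\phi_0$. It ends at $\phi_0+\omega$, where $\omega\equiv u-u'$ modulo $2\pi$. The interval $I$ between these endpoints satisfies $\operatorname{osc}_I\ell\le3\delta$. Lemma A.1, applied to a subinterval, gives

$$b\min(|I|,\pi)^2\le6\pi^2\delta.\tag{6}$$

Since $|u-u'|\le\min(|I|,\pi)$, the first assertion follows.

During the rotation, the relative angle crosses the interval $J$ between $\phi_0$ and $\phi_0+\theta-\theta'$. This contributes at most $3(|J|\operatorname{Lip}_J\ell)^2$ to $\mathcal D$. There are three cases.

- If $|J|>\pi$, then $|J|\operatorname{Lip}_J\ell\le b|J|\le b|\theta-\theta'|^2$.
- If $|J|\le\pi$ and $\omega=\theta-\theta'$, then $J=I$. Lemma A.1 gives $|J|\operatorname{Lip}_J\ell\le24\delta$.
- If $|J|\le\pi$ and $\omega\ne\theta-\theta'$, then $|I|\ge\pi$. By (6), $b\le6\delta$, so $|J|\operatorname{Lip}_J\ell\le6\pi\delta$. ∎

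It remains to choose all the representatives together. We write $s\wedge t=\min(s,t)$.

**Lemma A.3.** *Let $(\Omega,\gamma)$ be a probability space, $f:\Omega\to[0,\infty)$ integrable, $u:\Omega\to\mathbb T$ measurable, and $\lambda>0$. There is a measurable $\theta:\Omega\to\mathbb R$ with $\theta\equiv u$ modulo $2\pi$ such that*

$$2\int f\theta^4d\gamma+\lambda\iint(f\wedge f')|\theta-\theta'|^4d\gamma\,d\gamma\le C\Big[2\int f|u|^4d\gamma+\lambda\iint(f\wedge f')|u-u'|^4d\gamma\,d\gamma\Big].$$

*Proof.* Adjoin a point $*$ with $f(*)=\infty$, $u(*)=0$ and $\theta(*)=0$. Let $\nu=\lambda\gamma+\delta_*$, and use the convention $\infty\cdot0=0$. Put

$$e(z)=\int\big(f(z)\wedge f(z')\big)\,|u(z)-u(z')|^4\,d\nu(z').$$

After multiplication by $\lambda$, the assertion becomes

$$\iint(f\wedge f')|\theta-\theta'|^4d\nu\,d\nu\le C\int e\,d\nu.\tag{7}$$

Points with $f=0$ contribute nothing, and we give them the representative in $(-\pi,\pi]$.

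*Step 1: one center for each scale.* The function $W(s)=\int(f\wedge s)\,d\nu$ is an increasing homeomorphism of $[0,\infty)$. For $k\in\mathbb Z$, define $s_k$ by $W(s_k)=2^k$, and set

$$\Omega_k=\{s_k\le f<s_{k+1}\},\qquad\Omega_\infty=\{*\},\qquad\kappa_k=(f\wedge s_k-f\wedge s_{k-1})\,\nu.$$

The measure $\kappa_k$ has mass $2^{k-1}$. Let $c_k\in\mathbb T$ minimize $c\mapsto\int|u-c|^4d\kappa_k$. For every $v\in\mathbb T$,

$$2^{k-1}|v-c_k|^4\le8\int\big(|v-u|^4+|u-c_k|^4\big)d\kappa_k\le16\int|v-u|^4d\kappa_k.$$

Let $z\in\Omega_l$ with $l\le\infty$, and write $\beta_k(z)=|u(z)-c_k|$. Take $v=u(z)$ and sum over integers $k\le l$. Since $\sum_{k\le l}\kappa_k\le(f\wedge f(z))\,\nu$, we get

$$\sum_{k\le l}2^k\beta_k(z)^4\le32\,e(z).\tag{8}$$

*Step 2: lifting the centers.* Choose real representatives $\tilde c_k$ with $|\tilde c_{k+1}-\tilde c_k|=|c_{k+1}-c_k|$. For every $z$, this difference is at most $\beta_k(z)+\beta_{k+1}(z)$.

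We have $e(*)=\lambda\int f|u|^4d\gamma<\infty$. By (8), $|c_k|=\beta_k(*)$ decays geometrically as $k\to+\infty$. So $\tilde c_k$ converges to a multiple of $2\pi$. Subtract this multiple from every $\tilde c_k$, so that $\tilde c_k\to0=\theta(*)$.

For $z\in\Omega_l$ with $l$ finite, let $\theta(z)$ be the representative of $u(z)$ in $(\tilde c_l-\pi,\tilde c_l+\pi]$. For every $l\le\infty$, $z\in\Omega_l$ and integer $k\le l$, telescoping gives

$$|\theta(z)-\tilde c_k|\le2\sum_{j=k}^l\beta_j(z).$$

By Hölder's inequality, the fourth power of the right side is at most $C\sum_{j=k}^l2^{(j-k)/2}\beta_j(z)^4$. Also $\sum_{k\le j}2^k2^{(j-k)/2}\le C2^j$. With (8), this yields the Hardy-type bound

$$\sum_{k\le l}2^k|\theta(z)-\tilde c_k|^4\le C\,e(z).\tag{9}$$

*Step 3: summing over pairs.* Let $\Omega_{\ge k}=\{f\ge s_k\}$. By symmetry, the left side of (7) is at most

$$16\sum_{k\in\mathbb Z}\int_{z\in\Omega_{\ge k}}\int_{z'\in\Omega_k}(f\wedge f')\big(|\theta(z)-\tilde c_k|^4+|\theta(z')-\tilde c_k|^4\big)\,d\nu\,d\nu.$$

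In the $k$th term we have $f\wedge f'\le s_{k+1}$. Integrating this weight in either variable gives at most $W(s_{k+1})=2^{k+1}$. The whole sum is therefore at most

$$64\sum_k2^k\int_{\Omega_{\ge k}}|\theta-\tilde c_k|^4d\nu,$$

which is at most $C\int e\,d\nu$ by (9). ∎

**The upper bound.** Write $T=T(\gamma)$. We have $\int\delta^2d\gamma^{\otimes3}\le12\int(\Delta r)^2d\gamma^{\otimes2}+4\int(\Delta\varepsilon)^2d\gamma^{\otimes3}$. Averaging over $o\sim\gamma$ gives an anchor with

$$|o_1-o_0|^2+\lambda\iint\delta(o,z,z')^2\,d\gamma\,d\gamma\le12T.\tag{10}$$

For this anchor,

$$|(x_1-x_0)-(o_1-o_0)|^2=(a_1-a_0)^2+4a_0a_1\sin^2\frac{|u|}2\ge(a_1-a_0)^2+\frac4{\pi^2}a^2|u|^2.$$

Hence

$$\int\big[(a_1-a_0)^2+a^2|u|^2\big]d\gamma\le CT.\tag{11}$$

Apply Lemma A.3 with $f=a^2$, so that $f\wedge f'=b^2$. We have $a^2|u|^4\le\pi^2a^2|u|^2$, and Lemma A.2 gives $b^2|u-u'|^4\le3600\,\delta^2$. By (10) and (11), the resulting $\theta$ satisfies

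$$\int a^2\theta^4d\gamma+\lambda\iint b^2|\theta-\theta'|^4d\gamma\,d\gamma\le CT.\tag{12}$$

Use this $\theta$ in (3), with $z\sim\gamma$. Lemma A.2, (10) and (12) give $\lambda\mathbb E\mathcal D(X,X')\le CT$. Moreover,

$$\mathcal K(X(z))\le2|o_1-o_0|^2+6(a_1-a_0)^2+6a^2\theta^2.$$

We have $\theta^2\le|u|^2+\theta^4$, because $|\theta|=|u|$ whenever $|\theta|\le\pi$. Thus (10)–(12) give $\mathbb E\mathcal K(X)\le CT$, and $F(\gamma)\le CT(\gamma)$ follows. ∎

### A.3 Proof of Theorem 4.3

Let $v_0=0$ and $v_i=2^ie_i$ for $1\le i\le d$. The distances between these points are all different. Let $R$ be the reflection in the last coordinate, which moves only $v_d$. For a probability vector $w=(w_0,\dots,w_d)$, put

$$\zeta_i=(v_i,Rv_i),\qquad\gamma_w=\sum_iw_i\delta_{\zeta_i}.$$

Let $\mu_0^w$ and $\mu_1^w$ be the marginals of $\gamma_w$.

**Every flow must flatten the simplex.** We claim that

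$$F(\mu_0^w,\mu_1^w)\ge c_d\lambda p^2\qquad\text{if all }w_i\ge p>0.\tag{13}$$

Choose $\eta>0$ smaller than every gap between the numbers $0$ and $|v_i-v_j|$, $i<j$. Take it small enough that every $(d+1)$-tuple whose distances are within $\eta$ of the $|v_i-v_j|$ is affinely independent.

Consider paths $x^0,\dots,x^d$ that start at $v_0,\dots,v_d$ and end in $\{Rv_0,\dots,Rv_d\}$. Suppose that $\mathcal D(x^i,x^j)<\eta^2$ for all $i<j$. Then all distances stay within $\eta$ of their initial values. The simplex never degenerates, so it keeps its orientation.

The choice of $\eta$ also forces $\{x_1^i,x_1^j\}=\{Rv_i,Rv_j\}$ for every pair. As there are at least three vertices, $x_1^i=Rv_i$ for all $i$. This reverses the orientation, a contradiction. Hence $\sum_{i<j}\mathcal D(x^i,x^j)\ge\eta^2$.

Now let $X$ be any random path from $\mu_0^w$ to $\mu_1^w$, with any coupling. Take independent paths $X^i$, distributed as $X$ conditioned on $X_0=v_i$. Then

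$$\mathbb E\mathcal D(X,X')\ge p^2\sum_{i<j}\mathbb E\mathcal D(X^i,X^j)\ge p^2\eta^2.$$

This proves (13).

**One distorted edge is enough.** Fix $j<d$. The points $v_i$ with $i<d$ and $i\ne j$ span an affine subspace of codimension two, which $R$ fixes pointwise. A rotation about this subspace therefore carries $v_d$ to $Rv_d$. Move $v_d$ along that circle and leave the other vertices fixed. Only the distance between vertices $j$ and $d$ varies. Consequently,

$$F(\gamma_w)\le C_d\Big(w_d+\lambda w_d\min_{j<d}w_j\Big).\tag{14}$$

If an $m$-tuple contains $\zeta_i$ exactly $n_i$ times, the same motion gives

$$\mathcal A_m\le C_d\Big(\frac{n_d}m+\frac\lambda{m^2}\,n_d\min_{j<d}n_j\Big).\tag{15}$$

**Choice of masses.** If $m\le d$, some $n_i$ is zero, so the second term of (15) vanishes. For uniform $w$ we get $S_m\le C_d$, while $F\ge c_d\lambda$ by (13).

For general $m$, take $w=(1-dp,p,\dots,p)$. The counts are nonnegative integers, so $n_d\min_{j<d}n_j\le n_1\cdots n_d$. They are multinomial, so $\mathbb E[n_1\cdots n_d]\le(mp)^d$. Hence

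$$S_m(\mu_0^w,\mu_1^w)\le S_m(\gamma_w)\le C_d\big(p+\lambda m^{d-2}p^d\big).$$

Choose $p=(d+1)^{-1}(\lambda m^{d-2})^{-1/(d-1)}$. Then all $w_i\ge p$ and $S_m\le C_dp$. By (13),

$$F/S_m\ge c_d\lambda p\ge c_d'(\lambda/m)^{(d-2)/(d-1)}.$$

The bounded cases of the classification follow from Proposition 4.1 and Theorem 4.2. ∎

### A.4 Proof of Theorem 4.4

We use the couplings $\gamma_w$ of A.3. The assumptions give $0\le G\le F$. Also $G(\gamma_w)=P(w)$ for a homogeneous polynomial $P$ of degree $m$ in $d+1$ variables.

**The case $m\le d$.** Every monomial of $P$ omits a variable, so

$$\sum_{I\subseteq\{0,\dots,d\}}(-1)^{|I|}P(\mathbf 1_I)=0.$$

By homogeneity and (14), $0\le P(\mathbf 1_I)\le C_d$ for every proper subset $I$. Hence $G(\gamma_w)\le C_d$ for uniform $w$. Now (13) gives $K\ge c_d\lambda$.

**General $m$.** Since $K\ge1$, we may assume $\lambda\ge m^2$. Put $L=1/(d+1)$. For $I\subseteq[d]=\{1,\dots,d\}$ and $p\in[0,L]$, let $g_I(p)=G(\gamma_w)$, where $w$ gives mass $p$ to each index in $I$ and the remaining mass to $0$. By (14),

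$$0\le g_I(p)\le C_dp\quad(I\ne[d]),\qquad0\le g_{[d]}(p)\le C_d(p+\lambda p^2).$$

Define

$$H(p)=\sum_{I\subseteq[d]}(-1)^{d-|I|}g_I(p).$$

After substituting $w_0=1-w_1-\dots-w_d$ in $P$, this alternating sum cancels every monomial that omits one of $w_1,\dots,w_d$. So $H$ is a polynomial of degree at most $m$ that is divisible by $p^d$.

Let $Q=H/p^2$. On $[L/(4m^2),L]$ we have $|Q|\le C_d(m^2+\lambda)\le C_d\lambda$. Markov's polynomial inequality states that $\|Q'\|\le(2m^2/L)\|Q\|$ for every polynomial of degree at most $m$, in the supremum norm on $[0,L]$. Using it on the remaining interval gives $\|Q\|\le C_d\lambda+\frac12\|Q\|$, so $\|Q\|\le C_d\lambda$.

The polynomial $Q$ is divisible by $p^{d-2}$. Taylor's formula and $d-2$ further applications of Markov's inequality give

$$|H(p)|\le p^d\,\|Q^{(d-2)}\|\le C_d\lambda m^{2(d-2)}p^d.$$

Choose $p=L(\lambda m^{2(d-2)})^{-1/(d-1)}$. Then $g_{[d]}(p)\le|H(p)|+C_dp\le C_dp$. By (13), $K\ge c_d\lambda p$, which is the stated bound. ∎

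### A.5 Proof of Proposition 4.5

Here constants depend only on $\mu_0$. For $\lambda<1$, Proposition 4.1 gives the factor $3$, so assume $\lambda\ge1$.

Let $\tau(z^0,\dots,z^d)^2$ be the infimum of $\sum_{i<j}\mathcal D(x^i,x^j)$ over paths with these endpoints, and put $\sigma^2=\int\tau^2d\gamma^{\otimes(d+1)}$. Then

$$\int(\Delta r)^2d\gamma^{\otimes2}\le\sigma^2\le CS_{d+1}(\gamma)/\lambda.$$

Fix closed balls $U_0,\dots,U_d$ of positive $\mu_0$-mass such that every tuple in $\prod_iU_i$ is affinely independent. By averaging, there are anchors $z^i$ with $x_0^i\in U_i$ and

$$\tau(z^0,\dots,z^d)^2+\sum_i\int\Delta r(z^i,z)^2d\gamma(z)\le C\sigma^2.$$

We claim that an orientation-preserving isometry $g$ satisfies $|x_1^i-gx_0^i|\le C\sigma$ for all $i$. Suppose that $\sigma$ is below a small constant. A nearly optimal motion then keeps the anchor simplex nondegenerate. The linear map $M$ between its initial and final edge vectors has $\det M>0$ and $M^{\mathsf T}M=\mathrm{Id}+O(\sigma)$. Polar decomposition gives $g$. For larger $\sigma$, the translation from $x_0^0$ to $x_1^0$ works.

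For a particle $z$, put $y=g^{-1}x_1$ and

$$h=\max_i\big||y-x_0^i|-|x_0-x_0^i|\big|\le C\sigma+\max_i|\Delta r(z^i,z)|.$$

If $h\le1$, subtracting squared distances gives $|\langle y-x_0,x_0^i-x_0^0\rangle|\le Ch$ for all $i$, so $|y-x_0|\le Ch$. If $h>1$, the same bound follows from the triangle inequality and compactness. Thus $\int|x_1-gx_0|^2d\gamma\le C\sigma^2$.

Write $gx=\bar x+b+e^A(x-\bar x)$, where $\bar x$ is the mean of $\mu_0$ and $A$ is skew-symmetric with rotation angles in $[-\pi,\pi]$. The motion $\bar x+tb+e^{tA}(x_0-\bar x)$ has no distortion. Its mean kinetic energy is at most $\frac{\pi^2}4\int|gx_0-x_0|^2d\gamma$. Follow it by straight paths from $gx_0$ to $x_1$. Then

$$F(\gamma)\le C\int|x_1-x_0|^2d\gamma+C\lambda\sigma^2\le CS_{d+1}(\gamma).\qquad∎$$

### A.6 Proof of Theorem 5.1

By Proposition 4.1, it suffices to find marginals with $B_m\le1+o(1)$ and $S_2\ge1+2\lambda-o(1)$.

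For a noninteger $s$, let $\mathrm{ev}(s)$ and $\mathrm{od}(s)$ be the nearest even and odd integers. Then

$$\mathrm{od}(s\pm1)=\mathrm{ev}(s)\pm1,\qquad|\mathrm{od}(s)-\mathrm{ev}(s)|=1.\tag{16}$$

Let $\mu_0$ and $\mu_1$ be the images of $N(0,\sigma^2)$ under $\mathrm{ev}$ and $\mathrm{od}$, placed on the first coordinate axis of $\mathbb R^d$. Both are centered. We let $\sigma\to\infty$ with $m$ and $\lambda$ fixed.

**The BB cost.** Let $Z\sim N(0,\sigma^2I_m)$. Its coordinate mean $\bar Z$ has the $N(0,\sigma^2/m)$ density $\varphi$ and is independent of $Z-\bar Z\mathbf 1$. Apply one Metropolis step to $\bar Z$. That is, propose a uniform sign $s\in\{-1,1\}$ and accept it with probability $\min\{1,\varphi(\bar Z+s)/\varphi(\bar Z)\}$. Set $\tilde Z=Z+s\mathbf 1$ on acceptance and $\tilde Z=Z$ otherwise.

The step is reversible for $\varphi$ and does not involve $Z-\bar Z\mathbf 1$. So $\tilde Z$ has the same law as $Z$. The rejection probability is

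$$1-\int\min\{\varphi(t),\varphi(t+1)\}\,dt=\mathbb P\big(|\bar Z|\le\tfrac12\big)\le\frac{\sqrt m}{\sigma\sqrt{2\pi}}.$$

The endpoints $(\mathrm{ev}(Z_i),\mathrm{od}(\tilde Z_i))_{i\le m}$ couple $\mu_0^{\otimes m}$ with $\mu_1^{\otimes m}$. Join them by straight paths. By (16), every path has $\mathcal K=1$. On acceptance all particles take the same step, so every $\mathcal D$ vanishes. On rejection every $\mathcal D$ is at most $4$. Therefore

$$B_m\le1+2\lambda\sqrt m/\sigma.$$

**The static cost.** Take any coupling $\gamma$ and let $D=x_1-x_0$. This is an odd integer with mean zero. If $\mathbb ED^2\ge1+2\lambda$, then $S_2(\gamma)\ge1+2\lambda$. Assume otherwise.

For two independent particles, put $q=x_0-x_0'$ and $N=D-D'$. The integer $N$ is even, so $N^2\ge2|N|$. Jensen's inequality gives $\mathbb E|N|\ge\mathbb E|D|\ge1$. Also $\mathbb EN^2\le2(1+2\lambda)$.

Outside the event $E=\{|N|>|q|\}$, we have $(\Delta r)^2=(|q+N|-|q|)^2=N^2$. Moreover,

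$$\mathbb P(E)\le\mathbb P(|q|\le\sqrt\sigma)+2(1+2\lambda)/\sigma=o(1),$$

uniformly in $\gamma$. Hence

$$\mathbb E(\Delta r)^2\ge2\mathbb E|N|-2\sqrt{\mathbb EN^2\,\mathbb P(E)}\ge2-o(1).$$

It follows that $S_2(\gamma)\ge\mathbb ED^2+\lambda\mathbb E(\Delta r)^2\ge1+2\lambda-o(1)$, uniformly in $\gamma$. ∎

## B Relation to the flow learned by TP-DATE

The paths (3) matter even when no triangle changes orientation. Let $\mu_0$ be centered in $\mathbb R^2$ with second moment $V>0$, and let $\gamma$ be induced by a rotation through $\pi/2$. Then $T(\gamma)=2V$. Theorem 4.2 gives a flow with action at most $2CV$ for every $\lambda$.

Now use travelling pairs with the same coupling. Write $c_t$ and $q_t$ for the barycenter and the relative displacement of a pair. The formulas in Appendix A.3 of Ying et al. (2026) give

$$|c_{1/2}|^2=\tfrac12|c_0|^2,\qquad|q_{1/2}|=|q_0|\cos\frac{\pi}{4\sqrt{1+4\lambda}}.$$

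The one-particle marginal at time $1/2$ therefore has second moment $\mathbb E|c_{1/2}|^2+\frac14\mathbb E|q_{1/2}|^2\le3V/4$, for every $\lambda$.

The field targeted by TP-DATE has these one-particle marginals. Under it, the root-mean-square distance between two independent particles falls from $\sqrt{2V}$ to at most $\sqrt{3V/2}$, and then returns to $\sqrt{2V}$. By the Minkowski and Cauchy–Schwarz inequalities on each half of the time interval, its action (2) is at least

$$4\lambda\big(\sqrt{2V}-\sqrt{3V/2}\big)^2\ge\lambda V/8.$$

For this coupling, the action of the marginalized pair flow grows at least linearly in $\lambda$, while that of the flow (3) stays bounded.
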